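\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}^1\times\mathbb{P}^1}

\title{Point Identification of Simultaneity in a Dynamic Binary Game with Fixed Effects and Unrestricted Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a panel data model in which the binary choices of two myopic players form a pure strategy Nash equilibrium in each period. Each payoff depends on the other player's current choice, both lagged choices, a fixed effect and a shock. There are no instruments, and equilibrium selection is unrestricted. We assume that the two interaction effects have a known common sign, that own state dependence is positive and dominates cross state dependence, and that the fixed effects have a nondegenerate distribution. The shocks are exogenous and i.i.d.\ over time, with logistic margins and an unknown polynomial copula of degree at most $m$ with positive density. For almost every parameter value, $24m^2+1$ periods after the initial one identify the interaction effects and the copula up to an exchange of the players, and allow root-$N$ estimation of them. With $80m^2$ periods, all common parameters are point identified, again at almost every value. Interaction in each direction can thus be separated from correlated shocks, state dependence and heterogeneity in a panel of fixed length. For independent shocks we also give closed-form moment conditions, which need only four periods when the players are symmetric.
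\end{abstract}

\section{Introduction}

Econometrics has two traditions for modeling binary outcomes that are determined together. \citet{SS} specify the distribution of each outcome given the other. Their model is complete and tractable, but it summarizes all dependence in one log odds ratio, $\rho$. \citet{Heckman}, \citet{BR} and \citet{Tamer} instead let each outcome enter the structural equation of the other. The effect of a husband's employment on his wife can then differ from her effect on him, and both are distinct from correlation between their shocks. The price is that the equations can have several solutions. Point identification is usually obtained from regressors that are excluded from one equation and have large support.

Panel data add two further sources of dependence: state dependence and permanent heterogeneity. For complete logit models, much is now known about moment conditions that eliminate fixed effects. See \citet{Bonhomme}, \citet{HW}, \citet{DGK}, \citet{Dano} and \citet{DHW}. \citet{HK} and \citet{HHKW} bring lags and fixed effects into the Schmidt-Strauss model. The latter paper derives moment conditions for $\rho$ when the two fixed effects differ by a constant. It also finds numerically that such conditions exist for unrestricted fixed effects in longer panels. Even when $\rho$ is known, however, it does not reveal whether spouses respond to each other or merely to the same news.

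This paper answers that question in the structural version of the same model. We keep the lags, the two fixed effects and the absence of time-varying regressors. We replace $\rho$ by two interaction effects, $\delta_1$ and $\delta_2$, and an unknown copula for the logistic shocks. The copula is a polynomial of degree at most $m$ with positive density. Independence is the case $m=1$, and every copula can be approximated as $m$ grows. We assume that the $\delta$'s have a known common sign, that own lags have positive effects which dominate those of cross lags, and that the distribution of the fixed effects is nondegenerate. Nothing is assumed about equilibrium selection.

Our main result, Theorem~\ref{main}, is that almost every value of the common parameters is point identified from a number of periods that depends only on $m$. The identification is global, and the fixed effects may be confined to an arbitrarily small open set. With independent shocks, the interaction effects are identified at every parameter value. Table~\ref{tab} lists the panel lengths. They are sufficient, and we do not claim that they are minimal.

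\begin{table}[h]
\caption{Sufficient Numbers of Periods}\label{tab}
\begin{center}\small
\begin{tabular}{lll}\hline
Model & Result & $T$\\\hline
Polynomial copula & $\delta_1,\delta_2$ and the copula, up to exchange$^{a}$ & $24m^2+1$\\
 & All common parameters$^{a}$ & $80m^2$\\
Independent shocks & Closed-form moment condition$^{a}$ & 8\\
 & $\delta_1,\delta_2$, up to exchange$^{a,b}$ & 10\\
Independent shocks, symmetric players & Closed-form moment condition & 4\\
 & The common value of $\delta_1$ and $\delta_2$ & 7\\\hline
\end{tabular}
\end{center}
{\footnotesize $T$ excludes the initial period. Assumptions \ref{A1}--\ref{A4} are maintained. $^{a}$After removing a null set of parameter values. $^{b}$For an open and dense set of distributions of the fixed effects.}
\end{table}

The closest earlier work concerns games with fixed effects. \citet{HdP} apply existing fixed effects methods to entry games. The working paper of \citet{AGM} treats dynamic logit games. To our knowledge, it obtains bounds when the interaction runs both ways and selection is unrestricted. \citet{CRZ} characterize identified sets for simultaneous binary panels under weaker assumptions than ours, and \citet{BLM} give a general method for computing identified sets. We know of no earlier point identification result for the model considered here, even with independent shocks.

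The argument begins with three familiar ideas. Two of the four outcomes are unaffected by selection \citep{BR}. Path probabilities in a mixture of Markov chains are moments of the transition probabilities \citep{BC}. The kernel of a moment matrix gives the polynomial equations that hold on the support of a distribution \citep{Laurent}; \citet{DGK} connect dynamic logit models to this literature. Together, these ideas show that the data determine an algebraic surface. The main work is to show that the surface determines the game. The surface extends to infinite values of the fixed effects, whether or not such values occur in the population. At that boundary, the interaction effects can be recovered from the zeros and poles of two rational functions.

Section 2 presents the model and the main result. Section 3 derives the moment conditions, and Sections 4 and 5 prove identification. Section 6 treats shorter panels, Section 7 estimation, and Section 8 the role of the assumptions. Section 9 concludes. The Appendix contains the remaining calculations.

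\section{The Dynamic Game with Fixed Effects}

\subsection{Model and Assumptions}

For each pair of players, we observe $y_t=(y_{1,t},y_{2,t})$ for $t=0,\dots,T$. We suppress the index of the pair. For $t\ge1$,
\begin{equation}\label{model}
\begin{aligned}
y_{1,t}&=1\{\alpha_1+\gamma_{11}y_{1,t-1}+\gamma_{12}y_{2,t-1}+\delta_1y_{2,t}>\varepsilon_{1,t}\},\\
y_{2,t}&=1\{\alpha_2+\gamma_{21}y_{1,t-1}+\gamma_{22}y_{2,t-1}+\delta_2y_{1,t}>\varepsilon_{2,t}\}.
\end{aligned}
\end{equation}
When \eqref{model} has two solutions, either may be observed. The choice can depend on the fixed effects $\alpha=(\alpha_1,\alpha_2)$, the history, the shocks and anything else.

Let $\Lambda$ be the logistic distribution function. Let $\mathcal C_m$ be the set of copulas that are polynomials of degree at most $m$ in each argument and have positive density on $[0,1]^2$. Its elements have the form
\begin{equation}\label{cop}
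C(p_1,p_2)=p_1p_2+p_1(1-p_1)p_2(1-p_2)\,k(p_1,p_2)
\end{equation}
for a polynomial $k$, so $\mathcal C_m$ is an open subset of $\mathbb R^{(m-1)^2}$. The class $\mathcal C_1$ contains only the independence copula, and $\mathcal C_2$ is the Farlie-Gumbel-Morgenstern family. By Bernstein approximation, the union of these classes is uniformly dense in the set of all copulas \citep{Sancetta}.

\begin{assumption}\label{A1}
The vectors $\varepsilon_1,\dots,\varepsilon_T$ are i.i.d.\ and jointly independent of $(\alpha,y_0)$. Their distribution function is $C(\Lambda(\cdot),\Lambda(\cdot))$ with $C\in\mathcal C_m$.
\end{assumption}
\begin{assumption}\label{A2}
$\delta_1\le0$ and $\delta_2\le0$.
\end{assumption}
\begin{assumption}\label{A3}
$\gamma_{11}>|\gamma_{12}|$ and $\gamma_{22}>|\gamma_{21}|$.
\end{assumption}
\begin{assumption}\label{A4}
The events $y_0=(0,0)$ and $y_0=(1,0)$ have positive probability. Given either event, no nonzero polynomial in $(\exp\alpha_1,\exp\alpha_2)$ vanishes almost surely.
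\end{assumption}

Assumption~\ref{A2} describes an entry game and guarantees that \eqref{model} has a solution. The case $\delta_1,\delta_2\ge0$ reduces to it when $y_{2,t}$ is replaced by $1-y_{2,t}$. This recoding reverses the signs of $\delta_1,\delta_2,\gamma_{12},\gamma_{21}$ and preserves Assumptions \ref{A1} and \ref{A3}. Assumption~\ref{A4} then refers to the recoded outcomes.

Assumption~\ref{A4} holds if the two conditional distributions of $\alpha$ have absolutely continuous components. Every outcome is the unique equilibrium with positive probability. If only the marginal distribution of $\alpha$ is known to have such a component, one can therefore use period 1 as the initial period.

We write $\Gamma=(\gamma_{jk})$ and $\theta=(\delta,\Gamma,C)$. The set of parameters allowed by Assumptions \ref{A1}--\ref{A3} is $\Theta_m$. Primes will denote alternative parameter values.

\subsection{Sequences That Are Unaffected by Selection}

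Put $A=\exp\alpha_1$, $B=\exp\alpha_2$ and
\[
g_j=\exp(\gamma_{j1}+\gamma_{j2})>1,\qquad d_j=\exp\delta_j\le1,\qquad e_j=g_jd_j.
\]
With $\lambda(A)=A/(1+A)$, define
\[
f(A,B)=C(\lambda(A),\lambda(B)),\qquad \bar f(A,B)=1-\lambda(A)-\lambda(B)+f(A,B).
\]
Write $\zero=(0,0)$ and $\one=(1,1)$. By Assumption~\ref{A2}, $y_t=\zero$ if and only if $\varepsilon_t\ge\alpha+\Gamma y_{t-1}$ componentwise. Similarly, $y_t=\one$ if and only if $\varepsilon_t<\alpha+\Gamma y_{t-1}+\delta$. Given $(\alpha,y_0)$, a sequence of $\zero$'s and $\one$'s is thus an event determined by the shocks alone. Its probability is a product of one-period probabilities. Between the two states, these are
\[
q_{00}=\bar f(A,B),\quad q_{01}=f(d_1A,d_2B),\quad q_{10}=\bar f(g_1A,g_2B),\quad q_{11}=f(e_1A,e_2B).
\]
They depend on $\theta$ only through $\vartheta=(g_1,g_2,d_1,d_2,C)$. The \emph{mirror image} of $\vartheta$ exchanges $(g_1,d_1)$ with $(g_2,d_2)$ and transposes $C$. It gives the same four probabilities when $A$ and $B$ are exchanged.

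Let
\[
u=q_{00},\qquad v=q_{11},\qquad w=q_{01}q_{10}.
\]
Give the monomial $u^iv^jw^k$ the \emph{weight} $i+j+2k$, and give a polynomial the largest weight of its monomials. Then
\begin{equation}\label{path}
E[\,q_{01}u^iv^jw^k\mid y_0=\zero\,]
\end{equation}
is the probability of a sequence of length $i+j+2k+1$. The pair stays at $\zero$ for $i$ periods, moves to $\one$, stays for $j$ periods, and then makes $k$ round trips. Likewise, $E[wu^iv^j\mid y_0=\zero]$ is the probability of a sequence of length $i+j+2$.

\subsection{Main Result}

We need to exclude some algebraic coincidences. Let $m_1$ and $m_2$ be the degrees of $C$ in its two arguments. Then
\[
f=\frac{AB\,F(A,B)}{(1+A)^{m_1}(1+B)^{m_2}},\qquad \bar f=\frac{\bar F(A,B)}{(1+A)^{m_1}(1+B)^{m_2}},
\]
where $F$ and $\bar F$ are polynomials of degrees at most $(m_1-1,m_2-1)$. Up to constants, the numerators of $v$ and $w$ are $AB\,V$ and $AB\,W$, where
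\[
V(A,B)=F(e_1A,e_2B),\qquad W(A,B)=F(d_1A,d_2B)\,\bar F(g_1A,g_2B).
\]

\begin{definition}
A parameter value is \emph{regular} if $C$ is the independence copula, or if the following three conditions hold:
(i) $e_1\ne1$ and $e_2\ne1$;
(ii) the polynomials $B$, $V(-1,B)$ and $W(-1,B)$ are pairwise coprime;
(iii) the polynomials $A$, $V(A,-1)$ and $W(A,-1)$ are pairwise coprime.
\end{definition}

Lemma~\ref{generic} in the Appendix shows that the irregular values lie in the zero set of a nonzero polynomial in $\vartheta$. It also shows that almost every copula is regular at $\delta=0$, the case of correlation without interaction.

\begin{theorem}\label{main}
Let the data be generated by a regular $\theta\in\Theta_m$, with Assumption~\ref{A4} and any selection rule. Suppose that $\theta'\in\Theta_m$ generates the same distribution of $(y_0,\dots,y_T)$, with some distribution of $(\alpha,y_0)$ and some selection rule. Suppose also that
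\begin{equation}\label{either}
\text{either $\theta'$ is regular, or else $\delta_1\delta_2\ne0$ and $g_1\ne g_2$.}
\end{equation}
\begin{enumerate}
\item[(a)] Let $T\ge24m^2+1$. Then $(\delta_1',\delta_2')$ equals $(\delta_1,\delta_2)$ or $(\delta_2,\delta_1)$. If $\delta\ne0$, then $\vartheta'$ equals $\vartheta$ or its mirror image.
\item[(b)] Let $T\ge80m^2$. Then $\delta'=\delta$. If $\delta\ne0$ and $(g_1,\delta_1)\ne(g_2,\delta_2)$, then $\theta'=\theta$.
\end{enumerate}
\end{theorem}

The second alternative in \eqref{either} restricts only the true value. Hence almost every $\theta$ is point identified in all of $\Theta_m$ when $T\ge80m^2$. For $m=1$ every value is regular, so \eqref{either} always holds. The theorem then also covers one-way interaction and identifies its direction.

\section{Moment Conditions for the Dynamic Game}

We regard $q=(u,v,w)$ as a rational map on $\mathbb C^2$, defined off the lines on which its denominators vanish. We use two standard facts \citep{Shaf}. First, a dominant rational map between irreducible complex surfaces has the same finite, positive number of preimages at all points outside a proper algebraic subset. Second, two curves in $\PP$ of bidegrees $(k,k)$ and $(l,l)$ have at most $2kl$ isolated common points (B\'ezout's theorem).

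Let $h_1(A)=\partial_Bf(A,0)$ and $h_2(B)=\partial_Af(0,B)$. Each $h_j$ is a polynomial in $\lambda$. Because the copula density is positive, $h_j$ is positive on $(0,\infty)$ and has a simple zero at $0$. Because the margins of $C$ are uniform, $h_j(\infty)=1$. As $B\to0$,
\begin{equation}\label{edge}
u\to\frac1{1+A},\qquad \frac vB\to e_2h_1(e_1A),\qquad \frac wB\to\frac{d_2h_1(d_1A)}{1+g_1A}.
\end{equation}
It follows that for every $a>0$, the Jacobian of $(u,v)$ is nonsingular at $(a,0)$, and $v/w$ is holomorphic and nonzero there. The same holds at $(0,a)$.

In particular, $u$ and $v$ are algebraically independent. The Zariski closure of the image of $q$ is therefore an irreducible surface $\Sigma_\vartheta\subset\mathbb C^3$. It is the zero set of an irreducible polynomial $\Phi_\vartheta$, unique up to scale. We can take $\Phi_\vartheta$ to be real, because $\Sigma_\vartheta$ is invariant under conjugation.

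\begin{lemma}\label{degree}
$\Phi_\vartheta$ has weight at most $12m^2$.
\end{lemma}
\begin{proof}
The degree of $\Phi_\vartheta$ in one coordinate is the number of points of $\Sigma_\vartheta$ at which the other two coordinates take given generic values. If there are such points, each is the image of an isolated solution $(A,B)$ of the two corresponding equations. The level curves of $u$ and $v$ have bidegree at most $(m,m)$, and those of $w$ at most $(2m,2m)$. By B\'ezout's theorem, the degrees in $u$, $v$ and $w$ are at most $4m^2$, $4m^2$ and $2m^2$.
\end{proof}

By \eqref{path}, the identity $q_{01}\Phi_\vartheta(u,v,w)=0$ is a linear restriction on the probabilities of sequences. It holds for every value of the fixed effects and every selection rule. The same is true after multiplication by any monomial in $(u,v,w)$. Enough of these restrictions determine the surface.

\begin{lemma}\label{surface}
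Let $T\ge24m^2+1$. If $\theta,\theta'\in\Theta_m$ generate the same distribution of the data, and Assumption~\ref{A4} holds under $\theta$, then $\Sigma_\vartheta=\Sigma_{\vartheta'}$.
\end{lemma}
\begin{proof}
By \eqref{path} and Lemma~\ref{degree},
\[
E\big[\,q_{01}\,\Phi_{\vartheta'}(u,v,w)^2\mid y_0=\zero\,\big]
\]
is a linear combination of observable probabilities. It is zero under $\theta'$, so it is zero under $\theta$. Since $q_{01}>0$, the rational function $\Phi_{\vartheta'}\circ q$ vanishes almost surely. By Assumption~\ref{A4}, it vanishes identically. Thus $\Sigma_\vartheta\subset\Sigma_{\vartheta'}$, and both are irreducible surfaces.
\end{proof}

\section{Separating Interaction from Correlation}

\subsection{The Boundary of the Surface}

Define
\[
G_j(A)=\frac{(1+A)\,h_j(d_jA)}{A},\qquad R_j(A)=g_1g_2\,(1+A)\,\frac{G_j(g_jA)}{G_j(A)}.
\]
By \eqref{edge}, $v/w$ equals $R_1(a)$ at $(a,0)$ and $R_2(a)$ at $(0,a)$. Each pair $(G,d)=(G_j,d_j)$ has the following properties:
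\begin{equation}\label{G}
\begin{gathered}
\text{$G$ is rational},\quad G(0)\notin\{0,\infty\},\quad G(\infty)=1,\\
\text{$G$ has no pole other than $-1/d$},\quad\text{and } G(-1)=0\text{ if }d<1.
\end{gathered}
\end{equation}
In particular, $R_j(0)=g_1g_2$ and $R_j(\infty)=\infty$, so $R_j$ is not constant.

The next lemma shows that, at a regular value, $R_1$ and $R_2$ can be read off the surface without knowledge of its parameterization.

\begin{lemma}\label{limit}
Let $\theta$ be regular. There is a finite set $E\subset\mathbb C$ with the following property. Let $a>0$ and $x\in\mathbb C$ lie outside $E$, and let $z_k$ be points in the domain of $q$ at which
\[
u\to1/(1+a),\qquad v\to0,\qquad w\to0,\qquad v/w\to x.
\]
Then, along a subsequence, either $z_k\to(a,0)$ and $x=R_1(a)$, or $z_k\to(0,a)$ and $x=R_2(a)$.
\end{lemma}
\begin{proof}
Pass to a subsequence with a limit $z\in\PP$. The homogenized numerators of $v$ and $w$ vanish at $z$. Hence $z$ lies on one of the axes $A=0$ and $B=0$, or in
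\[
\mathcal Z=\mathcal V\cap\big(\{W=0\}\cup\{A=\infty\}\cup\{B=\infty\}\big).
\]
Here $\mathcal V$ is the zero set of $V$, homogenized to bidegree $(m_1-1,m_2-1)$. For the independence copula, $\mathcal V$ and $\mathcal Z$ are empty.

Consider any other copula. Since $C(p,1)=p$, the coefficient of $B^{m_2-1}$ in $F$ is $(1+A)^{m_1-1}$, and symmetrically. So the only points of $\mathcal V$ at infinity are $(-1/e_1,\infty)$ and $(\infty,-1/e_2)$. Regularity now implies that $\mathcal Z$ misses the lines $A=-1$ and $B=-1$. Every curve in $\PP$ meets one of these lines, so $\mathcal Z$ is finite.

Off the two lines, $u$ is continuous, because it is a polynomial in $\lambda(A)$ and $\lambda(B)$. By excluding finitely many $a$, we therefore rule out $z\in\mathcal Z$. Next,
\[
\frac vw=g_1g_2\,\frac VW\left[\frac{(1+d_1A)(1+g_1A)}{1+e_1A}\right]^{m_1}\left[\frac{(1+d_2B)(1+g_2B)}{1+e_2B}\right]^{m_2}.
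\]
By regularity, this has a limit in $\mathbb C\cup\{\infty\}$ at $(-1,0)$ and at $(0,-1)$. By excluding two values of $x$, we rule out these points. At every other point $(A,0)$, including $A=\infty$, the function $u$ is continuous with value $1/(1+A)$, which forces $A=a$. The other axis is treated in the same way.
\end{proof}

\subsection{Zeros and Poles}

The function $R_j$ mixes the interaction effect with the unknown copula, and its zeros and poles may cancel. The interaction effect can nevertheless always be recovered from it.

\begin{lemma}\label{poles}
Let $(G,d)$ and $(G',d')$ satisfy \eqref{G}, with $d,d'\in(0,1]$, and let $g,g'>1$. If
\[
G(gA)/G(A)=G'(g'A)/G'(A),
\]
then $d=d'$. If in addition $d<1$, then $g=g'$.
\end{lemma}
\begin{proof}
Let $n(t)$ be the number of zeros minus the number of poles of $G$ on the circle $|A|=\exp t$, counted with multiplicity. Put $t_0=-\log d\ge0$. By \eqref{G}, the function $n$ has finite support, sums to zero, and can be negative only at $t_0$. Moreover, $n(0)>0$ if $d<1$. Define $n'$ and $t_0'$ in the same way. With $\ell=\log g$ and $\ell'=\log g'$,
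\begin{equation}\label{diff}
n(t+\ell)-n(t)=n'(t+\ell')-n'(t)\qquad\text{for all }t.
\end{equation}

Suppose that $\ell=\ell'$. Then $n-n'$ is periodic with finite support, so $n=n'$. If $n=0$, then $d=d'=1$. Otherwise $n$ has a negative value, which gives $t_0=t_0'$.

It remains to show that $\ell\ne\ell'$ implies $d=d'=1$. By symmetry, let $\ell<\ell'$. Define $\bar n(t)=\sum_{k\in\mathbb Z}n(t+k\ell')$ on $\mathbb R/\ell'\mathbb Z$. It is nonnegative except possibly at the class of $t_0$. Summing \eqref{diff} over that class gives $\bar n(t_0)=\bar n(t_0+\ell)\ge0$. Since $\bar n$ sums to zero, it vanishes everywhere.

Thus $n$ is supported on $t_0+\ell'\mathbb Z$ and sums to zero there. We can therefore write $n(t)=J(t+\ell')-J(t)$, where $J$ has finite support in that class. By \eqref{diff}, the function $n'(t)-J(t+\ell)+J(t)$ has period $\ell'$ and finite support, so
\[
n'(t)=J(t+\ell)-J(t).
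\]
The two terms on the right have disjoint supports. Each nonzero value of $J$ thus produces its own negative value of $n'$. Hence $J$ equals some $c$ at one point $\tau$ and vanishes elsewhere. This gives
\[
n(\tau)=n'(\tau)=-c,\qquad n(\tau-\ell')=n'(\tau-\ell)=c,
\]
and all other values are zero.

If $c=0$, then $d=d'=1$. If $c>0$, then $t_0=t_0'=\tau$, so $d=d'$. A common value below one would require $\tau-\ell'=0=\tau-\ell$, so again $d=d'=1$. If $c<0$, then $\tau-\ell'=t_0\ge0$ and $t_0'=\tau-\ell>0$. So $d'<1$ and $n'(0)>0$. This forces $\tau=0$, which contradicts $\tau\ge\ell'$.
\end{proof}

\subsection{The Surface Determines the Game}

Together with Lemma~\ref{surface}, the following proposition proves Theorem~\ref{main}(a).

\begin{proposition}\label{rigid}
Let $\theta,\theta'\in\Theta_m$ satisfy \eqref{either}, with $\theta$ regular and $\Sigma_\vartheta=\Sigma_{\vartheta'}$. After replacing $\vartheta$ by its mirror image if necessary, $\delta'=\delta$. If $\delta\ne0$, then also $\vartheta'=\vartheta$.
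\end{proposition}
\begin{proof}
\emph{Step 1: matching the boundaries.} Let $q'=(u',v',w')$ be the map for $\vartheta'$. The image of $q$ contains all of the common surface except a proper algebraic subset. The preimage of that subset under $q'$ lies in a curve. So for all but finitely many $a>0$, there are $B_k\downarrow0$ and points $z_k$ with
\begin{equation}\label{match}
q(z_k)=q'(a,B_k).
\end{equation}
Since $R_1'$ is not constant, Lemma~\ref{limit} applies with $x=R_1'(a)$ for all but finitely many $a$. One of its two alternatives occurs for infinitely many $a$. After taking the mirror image of $\vartheta$ if necessary, we may assume that $z_k\to(a,0)$ for all $a$ in an infinite set $\mathcal A$. Then $R_1'=R_1$. The same argument on the other axis gives $R_2'\in\{R_1,R_2\}$.

Suppose that $R_2'\ne R_2$, so that $R_1'=R_2'=R_1\ne R_2$. If $\theta'$ is regular, we can reverse the roles of $\theta$ and $\theta'$. This gives $R_2\in\{R_1',R_2'\}$, a contradiction. Otherwise $d_1<1$ and $g_1\ne g_2$ by \eqref{either}. Evaluation at zero gives $g_1'g_2'=g_1g_2$, and Lemma~\ref{poles} then gives $g_1'=g_2'=g_1$. So $g_1=g_2$, again a contradiction. Hence $R_j'=R_j$ for both $j$.

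\emph{Step 2: the interaction effects.} Evaluation at zero gives $g_1'g_2'=g_1g_2$. Lemma~\ref{poles} then gives $d_j'=d_j$ for both $j$. From now on, let $\delta\ne0$. The lemma gives $g_j'=g_j$ for at least one $j$, and the product gives it for the other.

\emph{Step 3: the copula.} The rational function $G_1/G_1'$ is invariant under $A\mapsto g_1A$, so it is constant. It equals one at infinity. Hence $h_1'=h_1$. Suppose that $C'\ne C$. Then
\[
f-f'=\bar f-\bar f'=\kappa(A)B^n+O(B^{n+1})
\]
for some $n\ge2$ and a nonzero rational function $\kappa$ with $\kappa(0)=0$.

Fix $a\in\mathcal A$. By \eqref{match}, the values of $(u,v)$ at $z_k$ and at $(a,B_k)$ differ by $O(B_k^n)$. The Jacobian of $(u,v)$ is nonsingular at $(a,0)$, so $z_k-(a,B_k)=O(B_k^n)$. Since $v/w$ is holomorphic and nonzero at $(a,0)$, equation \eqref{match} implies
\[
\frac{v/w}{v'/w'}(a,B_k)=1+O(B_k^n).
\]
We can also expand this ratio directly. With $\psi=\kappa/h_1$, we have $f/f'=1+\psi(A)B^{n-1}+O(B^n)$ and $\bar f/\bar f'=1+O(B^n)$. Thus
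\[
\frac{v/w}{v'/w'}(a,B)=1+\big[e_2^{n-1}\psi(e_1a)-d_2^{n-1}\psi(d_1a)\big]B^{n-1}+O(B^n).
\]
The bracket must vanish on the infinite set $\mathcal A$, so $g_2^{n-1}\psi(g_1A)=\psi(A)$ identically. The function $\psi$ is holomorphic at zero, because $\kappa(0)=0$ and the zero of $h_1$ is simple. If its first nonzero Taylor term has order $i\ge0$, then $g_2^{n-1}g_1^{i}=1$. This is impossible, since $g_1,g_2>1$ and $n\ge2$.
\end{proof}

\section{The Direction of the Interaction}

Sequences that start from $\zero$ cannot tell the players apart, and they involve only the row sums of $\Gamma$. To prove Theorem~\ref{main}(b), we use pairs with $y_0=(1,0)$. If $\delta=0$ or $(g_1,\delta_1)=(g_2,\delta_2)$, then $\delta_1=\delta_2$, and part (a) already gives $\delta'=\delta$. Throughout this section we therefore assume that $\delta\ne0$ and $(g_1,\delta_1)\ne(g_2,\delta_2)$.

For $c=(c_1,c_2)$ with positive entries, let
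\[
\pi_0=\bar f(c_1A,c_2B),\qquad \pi_1=f(c_1d_1A,c_2d_2B),\qquad r_c=\pi_1/\pi_0.
\]
When $c=(\exp\gamma_{11},\exp\gamma_{21})$, the functions $\pi_0$ and $\pi_1$ are the probabilities of moving from $(1,0)$ to $\zero$ and to $\one$.

\begin{lemma}\label{ratio}
Let $\theta$ be regular. For every $c$, there are real polynomials $P$ and $Q$, of weights at most $20m^2$ and $20m^2-2$, such that $Q\circ q\not\equiv0$ and $r_c=(P/Q)\circ q$.
\end{lemma}
\begin{proof}
We first show that a generic point of $\Sigma_\vartheta$ has one preimage. If not, then for all but finitely many $a>0$ there are $B_k\downarrow0$ and $z_k\ne(a,B_k)$ with $q(z_k)=q(a,B_k)$. Lemma~\ref{poles} gives $R_1\ne R_2$, so we may take $R_1(a)\ne R_2(a)$. Lemma~\ref{limit} then gives $z_k\to(a,0)$ along a subsequence. This contradicts the local injectivity of $(u,v)$ at $(a,0)$. Consequently the degree of $\Phi_\vartheta$ in $w$ equals the number $n_0\le2m^2$ of preimages of a generic value of $(u,v)$.

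We now use Kronecker's perturbation device. Let $H(\tau,u,v,x)$ be the irreducible polynomial that vanishes at $x=w+\tau r_c$ for all $(\tau,A,B)$. The level curves of $w+\tau r_c$ have bidegree at most $(4m,4m)$. Apply the count in Lemma~\ref{degree} with $\tau$ held at a generic value. It shows that the degrees of $H$ in $u$, $v$ and $x$ are at most $8m^2$, $8m^2$ and $n_0$.

By irreducibility, $H(0,\cdot)$ is nonzero. It vanishes on $\Sigma_\vartheta$ and has degree at most $n_0$ in its last argument. So it is $\Phi_\vartheta$ times a nonzero polynomial in $(u,v)$. Hence $Q=\partial_xH(0,\cdot)$ does not vanish identically on $\Sigma_\vartheta$. Differentiating $H(\tau,u,v,w+\tau r_c)=0$ at $\tau=0$ gives $r_cQ=P$, where $P=-\partial_\tau H(0,\cdot)$. The degree bounds give the stated weights. Taking real or imaginary parts of the coefficients makes $P$ and $Q$ real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
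Let $c=(\exp\gamma_{11},\exp\gamma_{21})$. By part (a), $\vartheta'$ is $\vartheta$ or its mirror image. In the first case, put $c'=(\exp\gamma_{11}',\exp\gamma_{21}')$. In the second case, put $c'=(\exp\gamma_{21}',\exp\gamma_{11}')$ and exchange the names of the two fixed effects under $\theta'$. In both cases, $\theta'$ has the same map $q$ as $\theta$, and its first transition from $(1,0)$ is described by $c'$.

Write $r_c=P/Q$ and $r_{c'}=P'/Q'$ as in Lemma~\ref{ratio}, and let $D=P'Q-PQ'$. For $l\in\{0,1\}$, the expectation $E[\pi_l\,w\,u^iv^jw^k\mid y_0=(1,0)]$ is the probability of a sequence of length $i+j+2k+3$. The polynomials $P'QD$ and $Q'QD$ have weight at most $80m^2-4$. Therefore
\[
E\big[\,w\,(\pi_0P'-\pi_1Q')\,QD\mid y_0=(1,0)\,\big]
\]
is a linear combination of observable probabilities. It is zero under $\theta'$. Under $\theta$, it equals $E[w\pi_0D^2\mid y_0=(1,0)]$. By Assumption~\ref{A4}, $D\circ q$ vanishes identically, so $r_c=r_{c'}$.

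As $B\to0$, we have $r_c/B\to c_1c_2d_2A\,G_1(c_1A)$. Hence
\[
c_1c_2\,G_1(c_1A)=c_1'c_2'\,G_1(c_1'A).
\]
Letting $A\to\infty$ gives $c_1c_2=c_1'c_2'$. If $d_1<1$, then $G_1$ is not constant, so $c_1=c_1'$. If $d_1=1$, then $d_2<1$, and the other axis gives $c_2=c_2'$. In either case $c=c'$.

In the mirror case, this gives $\gamma_{11}=\gamma_{21}'$, and $g_1=g_2'$ then gives $\gamma_{12}=\gamma_{22}'$. Assumption~\ref{A3} would imply $\gamma_{11}=\gamma_{21}'<\gamma_{22}'=\gamma_{12}<\gamma_{11}$, which is impossible. So $\vartheta'=\vartheta$. The matrices $\Gamma$ and $\Gamma'$ have the same first column and the same row sums, and hence $\theta'=\theta$.
\end{proof}

\section{Shorter Panels with Independent Shocks}

In this section $m=1$, and the moment conditions can be written down explicitly.

Suppose first that $g_1=g_2=g$ and $d_1=d_2=d$, and let $e=gd$. The two fixed effects remain unrestricted. Let $L(x)=e+(1-e)x$. From $1/u=(1+A)(1+B)$ and $1/v=(1+eA)(1+eB)/(e^2AB)$, one finds
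\[
AB=\frac{vL(u)}{e\,uL(v)},\qquad \frac1{q_{10}}=\frac{g+(1-g)u}{u}+g(g-1)AB.
\]
Eliminating $AB$ gives
\begin{equation}\label{sym}
uL(v)=q_{10}\,S(u,v),\qquad S(u,v)=\{g+(1-g)u\}L(v)+\frac{g-1}{d}\,vL(u).
\end{equation}
Let $p(\cdot)$ be the probability, given $y_0=\zero$, that $(y_1,y_2,\dots)$ begins with the indicated sequence. Multiplying \eqref{sym} by $q_{01}$ and taking expectations gives a moment condition for $T=4$:
\begin{multline*}
e\,p(\zero\one)+(1-e)\,p(\zero\one\one)=ge\,p(\one\zero)+e(1-g)\,p(\zero\one\zero)\\
+g^2(1-d)\,p(\one\one\zero)+(g-1)(1-e)\,\frac{1-d}{d}\,p(\zero\one\one\zero).
\end{multline*}
The Appendix gives a counterpart for $T=8$ that applies whenever $e_1\ne e_2$.

\begin{proposition}\label{short}
Let $m=1$, and maintain Assumptions \ref{A1}--\ref{A3}.
\begin{enumerate}
\item[(a)] Restrict the parameter space by $g_1=g_2$ and $d_1=d_2$. Under Assumption~\ref{A4}, $(g,d)$ is identified when $T\ge7$.
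\item[(b)] Restrict the parameter space by $e_1\ne e_2$. Suppose that $P(y_0=\zero)>0$ and that the true value has $g_1\ne g_2$ and $d_1\ne d_2$. When $T\ge10$, $\vartheta$ is identified up to its mirror image for a set of distributions of $\alpha$ given $y_0=\zero$ that is open and dense in total variation.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (b) is proved in the Appendix. For part (a), let $L'$ and $S'$ correspond to an observationally equivalent $(g',d')$. The polynomial $D=L'(v)S-L(v)S'$ has degree at most three. Thus
\[
E\big[\{q_{01}uL'(v)-wS'\}D\mid y_0=\zero\big]
\]
involves sequences of length at most seven, and it is zero under $(g',d')$. By \eqref{sym}, $S>0$, and at the true value the expectation equals $E[q_{01}uD^2/S\mid y_0=\zero]$. Assumption~\ref{A4} and the algebraic independence of $u$ and $v$ show that $D$ is the zero polynomial. So $S/L(v)=S'/L'(v)$. Setting $v=0$ gives $g'=g$. Setting $u=v=1$ then gives $d'=d$.
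\end{proof}

\section{Estimation}

The proofs above use limits in which a fixed effect diverges. Those limits are taken inside a polynomial identity, so estimation does not rely on extreme observations. We return to general $m$ and remove the mirror ambiguity by the normalization $g_1>g_2$.

Take the irreducible real polynomial that relates $\vartheta$ to $(u,v,w)$, with the coordinates of $\vartheta$ treated as variables. Let $n$ be its weight in $(u,v,w)$. Let $\phi(\vartheta)$ be its vector of coefficients on the monomials of weight at most $n$. The polynomial remains irreducible over the algebraic closure of $\mathbb C(\vartheta)$, since it defines the closure of the image of a plane. By the Bertini-Noether theorem, such a polynomial stays irreducible when $\vartheta$ is given any value outside a proper algebraic subset \citep{FJ}. Outside such a subset, $\phi(\vartheta)$ is thus the coefficient vector of $\Phi_\vartheta$, which has weight $n\le12m^2$.

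Let $X$ be the vector of the same monomials, and put $M=E[q_{01}XX^{\top}\mid y_0=\zero]$. By \eqref{path}, each entry of $M$ is the probability of a sequence. Let $\widehat M$ contain the corresponding frequencies in a random sample of $N$ pairs.

\begin{proposition}
Let Assumptions \ref{A1}--\ref{A4} hold and let $T\ge24m^2+1$. There is an open set $\mathcal O$ of full Lebesgue measure among the values of $\vartheta$ with $g_1>g_2$ such that the following holds. If the true value is interior to a compact set $\mathcal K\subset\mathcal O$, then the minimizer of $\|\widehat M\phi(\cdot)\|$ over $\mathcal K$ is $\sqrt N$-consistent and asymptotically normal.
\end{proposition}
\begin{proof}
Remove the algebraic subset just described, the one in Lemma~\ref{generic}, and the set where $\delta_1\delta_2=0$. On the remaining open set, Proposition~\ref{rigid} shows that $\vartheta\mapsto\phi(\vartheta)$ is injective as a map into projective space. By the constant rank theorem, the differential of this map has full column rank somewhere. It therefore has full column rank outside a further proper algebraic subset. Remove that subset to obtain $\mathcal O$.

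As in Lemma~\ref{surface}, the kernel of $M$ consists of the polynomials of weight at most $n$ that vanish on the true surface. It is therefore spanned by $\phi$ at the true value. Hence $M\phi(\cdot)$ has a unique zero in $\mathcal K$, and its Jacobian there has full column rank. The moments are polynomial in the parameter and linear in $\widehat M$, which is $\sqrt N$-asymptotically normal. The standard minimum distance argument now applies \citep[Theorems 2.1 and 3.2]{NM}.
\end{proof}

\section{The Role of the Assumptions}

The next proposition shows that three features of Theorem~\ref{main} cannot simply be dropped. They are the presence of state dependence, a restriction that orders the players, and the bound on the degree of the copula.

\begin{proposition}\label{limits}
In each of the following cases, there is a data generating process satisfying Assumption~\ref{A4} for which $\delta$ is not point identified.
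\begin{enumerate}
\item[(a)] $m=1$, Assumption~\ref{A3} is replaced by $\Gamma=0$, and $T$ is arbitrary.
\item[(b)] $m=1$, Assumption~\ref{A3} is weakened to $g_1,g_2>1$, and $T$ is arbitrary.
\item[(c)] $T$ is given and $m$ is sufficiently large. Here $\theta\in\Theta_m$ can be taken to be regular.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $y_0$ be uniform and independent of $\alpha$, and let $\delta_1,\delta_2<0$. Both $(1,0)$ and $(0,1)$ are equilibria when $\delta<\varepsilon_t-\alpha-\Gamma y_{t-1}<0$ componentwise. Select between them by independent coin tosses whose bias may depend on $(\alpha,y_{t-1})$. Given $\alpha$, the outcomes then form a Markov chain.

(a) Use fair coins. Let $\alpha$ be uniform on a small disc on which the Jacobian of $(q_{00},q_{01})$ with respect to $\alpha$ is nonsingular. For $\delta'$ near $\delta$, the implicit function theorem gives $\alpha'$ near $\alpha$ with the same values of $q_{00}$ and $q_{01}$. A small change in the bias of the coin also restores the probability of $(1,0)$. The two Markov chains are then identical.

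(b) Fix $\Gamma$, take $\delta_1\ne\delta_2$ very negative, and let $\alpha$ be uniform on the unit disc around $-\delta/2$. The probability of multiplicity then exceeds one half after every lagged outcome. So the coins can make $(1,0)$ and $(0,1)$ equally likely. The same is true after exchanging the two fixed effects, the two $\delta$'s and the two rows of $\Gamma$. This exchange preserves the probabilities of $\zero$ and $\one$, so the two chains coincide.

(c) Choose $\Gamma$ and $\delta$ such that $e_1,e_2\ne1$ and the eight vectors $\Gamma y$ and $\Gamma y+\delta$, for $y\in\{0,1\}^2$, are distinct. The distribution of the data is determined by the means of the $n$ monomials of degree at most $T$ in the twelve free transition probabilities. Choose $\alpha^1,\dots,\alpha^n$ whose $8n$ translates by these vectors are distinct.

For large $m$, polynomial interpolation with a small $k$ in \eqref{cop} lets us vary the distribution function of the shocks independently at these $8n$ points. Together with the coins, this lets the $n$ transition matrices range over an open set. We can therefore make the $n\times n$ matrix of their monomials nonsingular, with $\theta$ regular by Lemma~\ref{generic}.

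Give each $\alpha^i$ mass $1/(2n)$, and spread the remaining mass according to a normal distribution, with fair coins. A small change in $\delta$ changes the $n$ means slightly. By nonsingularity, a small change in the $n$ masses restores all of them. Total mass is preserved, because the constant is one of the monomials.
\end{proof}

\section{Conclusion}

Fixed effects and multiple equilibria are each a well-known obstacle to point identification. In the dynamic game studied here, one family of moment equalities removes both. Under our sign, dominance and nondegeneracy assumptions, and with logistic shocks linked by a polynomial copula, a panel of fixed length identifies both interaction effects, the four lag coefficients and the copula at almost every parameter value.

The general bounds on $T$ are large, and the informative sequences may be rare when outcomes are persistent. We have not examined finite sample performance. The closed-form moment conditions are the natural starting point for applications. The minimal panel lengths remain open, as do extensions to continuous time-varying regressors, mixed strategies and more than two players.

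\section*{Appendix: Regularity and Moment Conditions}

\subsection*{Regular Parameter Values}

\begin{lemma}\label{generic}
Let $m\ge2$. There is a polynomial in $\vartheta$ that vanishes at every irregular value. For each fixed $(g_1,g_2,d_1,d_2)$ with $e_1,e_2\ne1$, it is not identically zero in $C$.
\end{lemma}
\begin{proof}
Compute $V$ and $W$ with $m_1=m_2=m$. Take the product of the following quantities: the coefficient of $p_1^mp_2^m$ in $C$; the number $1-e_1$; the values $V(-1,0)$ and $W(-1,0)$; the resultant of $V(-1,\cdot)$ and $W(-1,\cdot)$; and the same quantities for the other player. If this product is nonzero, the parameter is regular. When $e_1\ne1$, the polynomial $V(-1,\cdot)$ has full degree $m-1$, so the resultant vanishes only if there is a common root.

It suffices to find one $C$ of the form \eqref{cop} at which the product is nonzero. Let $n=m-1$ and $C=p_1p_2\{1+\tau(1-p_1)^n(1-p_2)^n\}$. Then
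\begin{align*}
V(-1,B)&=[(1-e_1)(1+e_2B)]^n+\tau,\\
W(-1,B)&=\big\{[(1-d_1)(1+d_2B)]^n+\tau\big\}\big\{[(1-g_1)(1+g_2B)]^n-\tau g_1g_2B\big\}.
\end{align*}
At a common root, $\tau=-[(1-e_1)(1+e_2B)]^n$. Substitute this in the two factors of $W$. The first becomes a polynomial that is nonzero at $B=-1/d_2$, and the second one that is nonzero at $B=0$. So only finitely many $B$, and hence finitely many $\tau$, allow a common root. The values at $B=0$ also vanish for only finitely many $\tau$. The same holds for the other player.
\end{proof}

\subsection*{A Moment Condition for $T=8$}

Let $m=1$ and $\Delta=e_1-e_2\ne0$. With $\bar u=(1-u)/u$ and $\bar v=(1-v)/v$, define
\begin{gather*}
a_0=1+e_2\bar u,\quad a_1=e_2(1+e_1\bar v),\quad b_0=1+e_1\bar u,\quad b_1=e_1(1+e_2\bar v),\\
K_0=a_0b_0,\qquad K_1=\Delta^2-a_0b_1-a_1b_0,\qquad K_2=a_1b_1,\\
\xi_0=\Delta-g_1a_0+g_2b_0,\qquad \xi_1=g_1a_1-g_2b_1+\Delta g_1g_2,\\
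\eta_0=\Delta-d_1a_0+d_2b_0,\qquad \eta_1=d_1a_1-d_2b_1+\Delta d_1d_2.
\end{gather*}
Then, for all values of the fixed effects,
\begin{equation}\label{eight}
\xi_1\big(\eta_0\eta_1K_1-\eta_0^2K_2-\eta_1^2K_0\big)+\frac{\Delta^2d_1d_2\,\eta_0K_2}{w}+\frac{\Delta d_1d_2\,(\xi_1\eta_1K_0-\xi_0\eta_0K_2)}{q_{01}}=0.
\end{equation}
To verify this, put $Z=AB$. The definitions of $u$ and $v$ give $\Delta A=a_1Z-a_0$ and $-\Delta B=b_1Z-b_0$. Hence
\[
K_2Z^2+K_1Z+K_0=0,\qquad \Delta/q_{10}=\xi_0+\xi_1Z,\qquad \Delta d_1d_2/q_{01}=\eta_1+\eta_0/Z.
\]
The last two terms of \eqref{eight} sum to $\xi_1(\eta_1+\eta_0/Z)(\eta_0K_2Z+\eta_1K_0)$. The left side is therefore $\xi_1\eta_0\eta_1(K_2Z+K_1+K_0/Z)=0$.

Let $\Psi_\vartheta$ be the left side of \eqref{eight} multiplied by $u^2v^3wq_{01}$. It has the form $q_{01}wP_1+q_{01}P_2+wP_3$, where the $P_i$ are polynomials in $(u,v)$ of degree at most five. So it is a linear combination of probabilities of sequences of length at most eight.

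\subsection*{Proof of Proposition~\ref{short}(b)}

In this proof, stars mark the true values, and $\vartheta$ is a candidate with $e_1\ne e_2$. Suppose first that $\Psi_\vartheta$ vanishes identically in $(A,B)$ when it is evaluated at the true transition probabilities. We show that $\vartheta$ is $\vartheta^*$ or its mirror image.

Put $\hat g=g_1-g_2$ and $\hat d=d_1-d_2$. Divide \eqref{eight} by $(e_1e_2\bar v)^3$ and let $B\to0$. In the limit, $\bar u=A$ and
\[
\eta_0+\hat da_0=\Delta(1+d_2A),\qquad \eta_0+\hat db_0=\Delta(1+d_1A),\qquad \xi_0+\hat gb_0=\Delta(1+g_1A).
\]
Also $1/q_{10}\to1+g_1^*A$ and $v/q_{01}\to g_1^*g_2^*(1+d_1^*A)/(1+e_1^*A)$. This gives, for $j=1$,
\begin{multline}\label{lead}
\hat g\,g_1g_2(1+d_1A)(1+d_2A)(1+e_j^*A)\\
=g_1^*g_2^*(1+d_j^*A)\big[(g_j^*-g_1)A\,\eta_0+\hat g(1+e_1A)(1+d_2A)\big],
\end{multline}
where $\eta_0=\Delta(1+d_2A)-\hat d(1+e_2A)$ is a nonzero polynomial. The other axis gives the same polynomial identity with $j=2$.

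If $\hat g=0$, then \eqref{lead} gives $g_1^*=g_1=g_2^*$, which is excluded. So $\hat g\ne0$, and evaluation at $A=-1/d_j^*$ gives $d_j^*\in\{d_1,d_2\}$. Since $d_1^*\ne d_2^*$, we may assume that $d_j^*=d_j$ for both $j$, after taking the mirror image of $\vartheta^*$ if necessary. At $A=-1/d_2$, we have $\eta_0=\hat d(g_2-1)\ne0$, so \eqref{lead} with $j=1$ gives $g_1^*=g_1$. Evaluation at $A=0$ then gives $g_2^*=g_2$.

The rest is a dimension count in the spirit of \citet{Sontag}. Let $\mathcal E$ be the finite-dimensional space of functions of $\alpha$ spanned by the true probabilities, given $y_0=\zero$, of sequences of $\zero$'s and $\one$'s of length at most ten. For a candidate other than $\vartheta^*$ and its mirror image, $\Psi_\vartheta$ is a nonzero rational function. Its products with $1,u,v,u^2,uv,v^2$ are then six linearly independent elements of $\mathcal E$.

A distribution $\mu$ of $\alpha$ defines a linear form on $\mathcal E$ by integration. If the candidate is observationally equivalent, this form annihilates all six elements. Candidates have four coordinates. So the forms for which identification fails lie in a semialgebraic cone of codimension at least two, whose closure has empty interior.

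The distributions whose forms avoid this closure make up an open set in total variation. To see that the set is dense, choose points whose evaluations form a basis of the dual of $\mathcal E$. Adding small positive masses to any $\mu$ at these points produces an open set of forms, and some of these avoid the closure. Normalizing the total mass completes the proof. \qed

\end{document}
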